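# Concentration of the test error of interpolating linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier with many features can usually fit its training set in many ways. Theisen, Klusowski and Mahoney conjectured that, under suitable regularity conditions, almost all of these interpolators have the same test error. This has been proved for special data models. We prove it for arbitrary distributions, labels, feature maps and dimensions, under one condition: the interpolators of the $n$ examples must occupy a fraction $\exp[-o(n\log n)]$ of the unit sphere. If that fraction is $\exp[-O(n)]$, the exceptional interpolators are exponentially rare. The common test error can depend on the training set, but it is deterministic whenever the logarithm of the fraction is self-averaging. In particular, it is deterministic for every input distribution and almost every linear teacher.

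## I. Introduction

Many classification methods map an input $x$ to a feature vector $\phi(x)\in\mathbf R^N$ and predict its label $y\in\{-1,1\}$ by the sign of $\langle w,\phi(x)\rangle$. Write $z=y\phi(x)$, and let $z_1,\dots,z_n$ be independent examples with law $\mathcal D$. The set of interpolators, or version space, and the test error are

$$
K_n=\{w:\langle w,z_i\rangle>0,\ i=1,\dots,n\},\qquad 
\operatorname{err}(w)=\mathcal D\{z:\langle w,z\rangle\le0\}. \tag{1}
$$

When $N>n$, the version space may contain both very good and very poor classifiers. Nevertheless, Theisen, Klusowski and Mahoney [1] observed on image data that the test error of a uniformly random interpolator is almost constant. Their Conjecture 1 asserts that this is a general fact. For any feature map and data, subject to unspecified regularity conditions, the distribution of $\operatorname{err}(w)$ over the version space should converge almost surely to a point mass as $n/N\to\alpha\in(0,1)$. The location of this mass is called the critical value.

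The conjecture is proved in [1] for equicorrelated data. The closest later work is that of Chen and El Alaoui [2]. For a Gaussian mixture and for a logistic model with Gaussian features, and for small enough $\alpha$, they show that all but an exponentially small fraction of interpolators have nearly the same error. They also find the large deviation rate function and allow a nonzero margin constraint.

For features with independent coordinates, such concentration is a classical prediction of statistical physics [3], [4], with rigorous counterparts in [5], [6]. Concentration of coordinate overlaps for log-concave Gibbs measures is studied in [7]. When the labels are generated from the prior, pinning arguments [8] bound the variance for most sample sizes. PAC-Bayesian bounds [9] apply to every distribution, but they only bound the error from above.

General data present two obstacles. First, a few directions may carry a fixed share of the second moment of $z$, as happens with ReLU features or well separated classes. Euclidean concentration of measure then does not control the test error. Second, $\operatorname{err}$ need not be continuous, and the margins $\langle w,z\rangle$ may live on many different scales. *We show that a lower bound on the volume of the version space overcomes both obstacles, with no other condition on the data.*

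The proof shows that two typical interpolators that are close in Euclidean distance make nearly the same mistakes. It uses a second sample as in [10], counts labelings through the perceptron algorithm [11] in the manner of [12], and finishes with Maurey's form of Gaussian concentration [13].

Section II describes the model, and Section III states the concentration results. Section IV verifies their assumptions for several classes of data. Section V gives two examples that limit possible extensions, and Section VI concludes. All proofs of the propositions are in Section VII.

## II. Statistical Model

Let $\mu$ be the standard Gaussian measure on $\mathbf R^N$. Given an i.i.d. sequence $z_1,z_2,\dots$ with law $\mathcal D$, define

$$
Z_n=\mu(K_n),\qquad L_n=-\log Z_n,\qquad \nu_n=\mu(\,\cdot\mid K_n).
$$

Since $K_n$ is a cone, $Z_n$ is the fraction of the unit sphere occupied by interpolators. Under $\nu_n$, the direction of $w$ is uniform on that part of the sphere, as in [1].

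Let $\theta_n$ be the smallest median of $\operatorname{err}(w)$ under $\nu_n$, and set

$$
\tau_n(\varepsilon)=\nu_n\{w:|\operatorname{err}(w)-\theta_n|>\varepsilon\}.
$$

Both quantities are functions of the training set. We set them to zero if $Z_n=0$. The symbols $\mathbf P$ and $\mathbf E$ refer to the random examples, and $\Phi$ is the standard normal distribution function.

In asymptotic statements, $N$ and $\mathcal D$ may depend on $n$ in any way, and the samples for different $n$ may be coupled in any way. At stage $n$, the symbols $K_j$, $Z_j$, $L_j$ and $\nu_j$ refer to the first $j$ examples of that stage. We use the following two assumptions.

**Assumption 1.** Almost surely, $L_n/(n\log n)\to0$. ∎

The second assumption says that $L_n/n$ is bounded, is nearly deterministic, and changes little when a small fraction of the examples is removed.

**Assumption 2.** Let $m=n-\lceil n^{2/3}\rceil$. There are deterministic numbers $\Lambda_n=O(n)$ such that, for every $\delta>0$, the probabilities

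$$
q_n(\delta)=\mathbf P\left(L_m<\Lambda_n-\delta n\ \text{ or }\ L_n>\Lambda_n+\delta n\right)
$$

are summable over $n$. ∎

Assumption 2 implies that $L_n=O(n)$ almost surely, so it implies Assumption 1.

## III. Concentration of the test error

### A. Arbitrary data: sample-dependent critical value

The main result holds for every sample size and does not involve the dimension.

**Proposition 3.** There is an absolute constant $C$ such that, for every $N$, $\mathcal D$ and $n$, every $\varepsilon\in(0,1/2]$ and every $F\ge1$,

$$
\mathbf P\left(L_n\le Fn\ \text{ and }\ \tau_n(\varepsilon)>16\exp\left(-n\,\varepsilon^{CF/\varepsilon}\right)\right)\le 5n\,e^{-\varepsilon^2n/10}. \qquad ∎
$$

Its asymptotic form is as follows.

**Proposition 4.** Suppose that Assumption 1 holds, and let $\varepsilon,\delta\in(0,1/2]$. Then, almost surely,

$$
\tau_n(\varepsilon)\le\exp(-n^{1-\delta})\quad\text{for all large }n.
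$$

If $\limsup L_n/n<F$ almost surely for a constant $F$, the bound improves to $e^{-cn}$, where $c>0$ depends only on $\varepsilon$ and $F$. ∎

When $L_n=O(n)$, any interpolating algorithm whose output has density at most $e^{o(n)}$ with respect to $\nu_n$ therefore has test error $\theta_n+o(1)$ in probability. To do better by a constant, an algorithm must select an exponentially small part of the version space.

### B. Well-conditioned data: polynomial rate

For bounded $F$, Proposition 3 confines the error to a window of width $O(\log\log n/\log n)$. A conditioning hypothesis gives a much narrower window.

**Proposition 5.** Suppose that $\|z\|=1$ almost surely, and let $\lambda_{\min}$ be the smallest eigenvalue of the Gram matrix of $z_1,\dots,z_{2n}$. There is an absolute constant $c>0$ such that, for all $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2]$,

$$
\mathbf E\,\tau_n(\varepsilon)\le\mathbf P(\lambda_{\min}<\lambda)+32n\exp\left(-\frac{c\lambda n\varepsilon^3}{\log^3(1/\varepsilon)}\right). \qquad ∎
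$$

Here the width is $(\lambda n)^{-1/3}$ up to logarithmic factors. There is no condition on the large eigenvalues or on the labels.

### C. Arbitrary data: deterministic critical value

The value $\theta_n$ may remain random in the limit, even if $L_n=O(n)$; see Example 9. Assumption 2 excludes this, although it concerns only volumes.

**Proposition 6.** Suppose that Assumption 2 holds, and let $\bar\theta_n$ be a median of the random variable $\theta_n$. For every $\varepsilon>0$ there is $c>0$ such that, almost surely,

$$
\nu_n\{w:|\operatorname{err}(w)-\bar\theta_n|>\varepsilon\}\le e^{-cn}\quad\text{for all large }n. \qquad ∎
$$

If the deterministic sequence $\bar\theta_n$ has a limit $\theta^*$, it follows that

$$
\nu_n\{\operatorname{err}\le s\}\to\mathbf 1\{s>\theta^*\}\quad\text{almost surely, for every }s\ne\theta^*.
$$

This is the conclusion conjectured in [1]. Such a limit always exists along a subsequence. It need not exist along the whole sequence, because the distributions at different stages may be unrelated.

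## IV. Volume of the version space

Assumption 1 can be checked from the margin of the training set or from its spectrum.

**Proposition 7.** The following bounds hold for every training set.

(a) If a unit vector $u$ satisfies $\langle u,z_i\rangle\ge\gamma\|z_i\|>0$ for all $i\le n$, then

$$
L_n\le 2n+n\max\left\{0,\ \log\frac1{\gamma\sqrt n}\right\}.
$$

(b) If the Gram matrix of $z_1,\dots,z_n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, then

$$
L_n\le n\log2+\frac12\sum_{j=1}^n\log\frac{\lambda_j}{\lambda_n}. \qquad ∎
$$

By (a), a margin of $n^{-1/2-o(1)}$ is enough, for any ratio $n/N$. For comparison, $n$ orthogonal points with arbitrary labels have margin $n^{-1/2}$.

The bound in (b) does not depend on the labels. For unit feature vectors we have $\prod_j\lambda_j\le1$, so $\lambda_n\ge n^{-o(1)}$ is enough. A power law $\lambda_j/\lambda_n\le B(n/j)^s$, with any fixed $B$ and $s$, gives $L_n=O(n)$.

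The next proposition gives two settings with a deterministic critical value.

**Proposition 8.** Assumption 2 holds in each of the following cases.

(a) At each stage, $\phi(x)$ has an arbitrary law on $\mathbf R^N\setminus\{0\}$ and $y=\operatorname{sign}\langle w^*,\phi(x)\rangle$. The teacher $w^*$ is drawn from $\mu$ and then held fixed. The assumption holds for almost every sequence of teachers.

(b) There are constants $\alpha<1$ and $B\ge1$ such that $n\le\alpha N$, and $\phi(x)$ is a mixture of Gaussian vectors whose means have norm at most $B$ and whose covariance eigenvalues lie in $[1/B,B]$. The conditional law of the label is arbitrary. ∎

Case (a) allows nonlinear random features, clustered inputs and heavy tails. Case (b) covers Gaussian mixtures with bounded means and logistic models with Gaussian features, for every $\alpha<1$.

## V. Examples

The first example shows that a volume bound alone does not give a deterministic critical value. Some further condition, such as Assumption 2, is therefore necessary for the conjecture.

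**Example 9.** Let $n/N\to\alpha\in(0,1)$, and let $e_0,\dots,e_{N-1}$ be the standard basis. With probability $1/n$, take $z=-e_0$. Otherwise take $z=e_0+e_j$, with $j$ uniform on $\{1,\dots,N-1\}$.

Let $D$ be the number of distinct indices $j$ in the training set, so that $D/N\to1-e^{-\alpha}$ in probability. Under $\nu_n$, the coordinate $w_0$ has density proportional to $\Phi'(s)\Phi(s)^D$, restricted to $s<0$ if $-e_0$ was observed. In both cases $Z_n\ge\int_{-1}^0\Phi'(s)\Phi(s)^n\,ds$, so $L_n=O(n)$.

The unobserved coordinates remain independent standard Gaussians. Hence, in probability,

$$
\operatorname{err}(w)=e^{-\alpha}\Phi(-w_0)+o(1).
$$

If $-e_0$ was observed then $w_0\to0$, and otherwise $w_0\to+\infty$. Thus $\theta_n$ converges in law to a variable that equals $0$ with probability $1/e$ and $e^{-\alpha}/2$ with probability $1-1/e$.

The second example shows that Proposition 3 does not extend to all log-concave priors.

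**Example 10.** Replace $\mu$ by a product measure in which $w_0$ has density proportional to $e^{ns}$ on $[0,1]$ and $w_1,\dots,w_{n^3}$ are standard exponential. Let $z=e_j-e_0$, with $j$ uniform on $\{1,\dots,n^3\}$.

With probability at least $1-1/n$, the observed indices are distinct. Given $w_0=s$, all constraints then hold with probability $e^{-ns}$. So $Z_n=n/(e^n-1)\ge e^{-n}$, and $w_0$ is uniform on $[0,1]$ after conditioning. The test error is $1-e^{-w_0}+o(1)$, which does not concentrate.

## VI. Conclusion

Almost all interpolating linear classifiers have nearly the same test error whenever the version space has volume $\exp[-o(n\log n)]$. This error is deterministic whenever the log-volume is self-averaging in the sense of Assumption 2. These results establish the conjecture of [1] under explicit regularity conditions that involve only the volume of the version space.

We do not compute the critical value, and we do not claim that the dependence on $\varepsilon$ is optimal. We also leave open whether $\tau_n(\varepsilon)\to0$ in probability without Assumption 1.

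## VII. Appendix

### A. Lemmas

In this subsection, fix vectors $z_1,\dots,z_{2n}$, an integer $1\le k\le n$, and numbers $h,t>0$. Write $[2n]=\{1,\dots,2n\}$, and set

$$
a=\frac{2en}{k},\qquad R=\frac{h\sqrt k}{2},\qquad M(w)=\{i\in[2n]:\langle w,z_i\rangle\le0\}.
$$

Note that $a>3$ and $\sum_{j\le k}\binom{2n}{j}\le a^k$.

For $I\subseteq[2n]$, let $V_I=\operatorname{span}\{z_i:i\in I\}$. Let $K_I=\{w:M(w)\cap I=\emptyset\}$ and $Z_I=\mu(K_I)$, and let $\nu_I=\mu(\,\cdot\mid K_I)$ when $Z_I>0$. The set $K_I$ is open, so $Z_I>0$ whenever $K_I$ is nonempty.

Call $w$ *regular* if there is a set $J\subseteq[2n]$ with $|J|\le k$ such that

$$
\langle w,z_i\rangle\le-h\operatorname{dist}(z_i,V_J)\quad\text{for all }i\in M(w). \tag{2}
$$

Call $w$ *exposed for $I$* if $w\in K_I$ and there is a regular $w'\in K_I$ with

$$
\|w'-w\|\le R\qquad\text{and}\qquad|M(w')\setminus M(w)|\ge t.
$$

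Both properties define semialgebraic, and hence Borel, sets. Neither depends on the order in which the vectors are listed.

**Lemma 11.** If $Z_I>0$, then

$$
\nu_I\{w\text{ is not regular}\}\le(ah)^k/Z_I .
$$

If the $z_i$ are unit vectors whose Gram matrix has smallest eigenvalue at least $\lambda>0$, the same probability is at most $(ah/\sqrt\lambda)^k$.

*Proof.* Scan the indices in increasing order, starting with $J=\emptyset$. Add $i$ to $J$ when

$$
-h\operatorname{dist}(z_i,V_J)<\langle w,z_i\rangle\le0. \tag{3}
$$

The final set $J$ satisfies (2). Indeed, the selected vectors have distance zero from $V_J$, and the other distances can only decrease as $J$ grows. So if $w$ is not regular, there are indices $i_1<\dots<i_k$ such that each $i_j$ satisfies (3) with $J=\{i_1,\dots,i_{j-1}\}$.

Fix such a sequence of indices. Under $\mu$, given the preceding $j-1$ inner products, $\langle w,z_{i_j}\rangle$ is Gaussian. Its standard deviation is $\rho=\operatorname{dist}(z_{i_j},V_{\{i_1,\dots,i_{j-1}\}})$, whatever the values of those inner products. Condition (3) restricts it to an interval of length $h\rho$, which is empty if $\rho=0$. The conditional probability is thus at most $h$. A union bound over at most $a^k$ sequences gives $\mu\{w\text{ is not regular}\}\le(ah)^k$. The first claim follows because $\nu_I\le\mu/Z_I$.

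For the second claim, note that the selected indices lie outside $I$ when $w\in K_I$. The measures $\nu_I$ and $\mu$ have the same conditional law given $(\langle w,z_i\rangle)_{i\in I}$. This is the usual separation property of a Gaussian prior whose likelihood depends only on the training values; see e.g. [14]. Given these values and the preceding inner products, $\langle w,z_{i_j}\rangle$ is Gaussian with standard deviation at least $\sqrt\lambda$. The interval in (3) has length at most $h$. Each step therefore has conditional probability at most $h/\sqrt\lambda$, and the same union bound applies. ∎

**Lemma 12.** For every $w^0\in\mathbf R^N$, the family

$$
\{M(w):\ w\text{ is regular},\ \|w-w^0\|\le R\}
$$

has at most $a^{4k}$ members.

*Proof.* Take such a $w$ and a set $J$ as in (2). Write $w-w^0=v+u^*$ with $v\in V_J$ and $u^*\perp V_J$. Let $\rho_i=\operatorname{dist}(z_i,V_J)$. When $\rho_i>0$, let $p_i$ be the unit vector along the component of $z_i$ orthogonal to $V_J$.

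Put $s_i=-1$ for $i\in M(w)$, and $s_i=1$ otherwise. For $u\perp V_J$, define

$$
g_i(u)=\langle w^0+v+u,z_i\rangle+h\rho_i/2 .
$$

If $\rho_i=0$, then $g_i(u)=\langle w,z_i\rangle$ for every such $u$. If $\rho_i>0$, then (2) gives $s_ig_i(u^*)\ge h\rho_i/2$.

Start from $u=0$. While some $i$ has $\rho_i>0$ and $s_ig_i(u)\le0$, replace $u$ by $u+(h/2)s_ip_i$. Before each update,

$$
s_i\langle u^*-u,p_i\rangle=\frac{s_i[g_i(u^*)-g_i(u)]}{\rho_i}\ge\frac h2 .
$$

So each update decreases $\|u-u^*\|^2$ by at least $h^2/4$. Since $\|u^*\|^2\le R^2=kh^2/4$, the procedure stops after at most $k$ updates. At that point,

$$
M(w)=\{i:g_i(u)\le0\}. \tag{4}
$$

We now count the sets of the form (4). There are at most $a^k$ choices of $J$. Given $J$, the final vector $u$ is determined by a multiset of at most $k$ signed indices. The number of these multisets is $\binom{4n+k}{k}\le(3a)^k$.

Given $J$ and $u$, the set (4) equals $\{i:c_i+\langle v,z_i\rangle\le0\}$ for fixed numbers $c_i$. As $v$ ranges over a space of dimension at most $k$, these sets form a class of VC dimension at most $k$. By Sauer's lemma, there are at most $a^k$ of them; see [15, Chapter 4] for both facts. The total count is at most $3^ka^{3k}\le a^{4k}$. ∎

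The next lemma handles the dependence between a random interpolator and its training set.

**Lemma 13.** We have

$$
\sum_{I:\,Z_I>0}\nu_I\{w\text{ is exposed for }I\}\le4^n\,a^{4k}\,2^{-t}.
$$

*Proof.* The left side equals

$$
\int\ \sum_{I:\ w\text{ is exposed for }I}\frac1{Z_I}\ d\mu(w). \tag{5}
$$

Fix $w$. Let $\mathcal F_w$ be the family of sets $M(w')\setminus M(w)$ of size at least $t$, where $w'$ is regular and $\|w'-w\|\le R$. This family does not depend on $I$, and $|\mathcal F_w|\le a^{4k}$ by Lemma 12. If $w$ is exposed for $I$, then $I$ is disjoint from $M(w)\cup D$ for some $D\in\mathcal F_w$.

Fix $D\in\mathcal F_w$. Every set disjoint from $M(w)$ can be written uniquely as $I\cup D'$, where $I$ is disjoint from $M(w)\cup D$ and $D'\subseteq D$. Adding constraints reduces volume, so $0<Z_{I\cup D'}\le Z_I$. Therefore

$$
\sum_{I:\ I\cap(M(w)\cup D)=\emptyset}\frac1{Z_I}\ \le\ 2^{-|D|}\sum_{I:\ I\cap M(w)=\emptyset}\frac1{Z_I}.
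$$

Summing over $D$ shows that (5) is at most

$$
a^{4k}2^{-t}\sum_{I:\,Z_I>0}\int\frac{\mathbf 1\{w\in K_I\}}{Z_I}\,d\mu(w)\le a^{4k}2^{-t}4^n. \qquad ∎
$$

The last lemma is standard, and we include Maurey's argument [13].

**Lemma 14.** Let $Z_I>0$, and let $A,B\subseteq K_I$ be Borel sets with $\|x-y\|\ge R$ for all $x\in A$ and $y\in B$. Then $\nu_I(A)\nu_I(B)\le e^{-R^2/4}$.

*Proof.* Let $\varphi$ be the density of $\mu$. Set $f=\mathbf 1_A\varphi$, $g=\mathbf 1_B\varphi$ and $H=e^{-R^2/8}\mathbf 1_{K_I}\varphi$. Convexity of $K_I$ and the parallelogram identity give

$$
H\left(\frac{x+y}2\right)\ge\sqrt{f(x)g(y)}\quad\text{for all }x,y.
$$

The Prékopa–Leindler inequality then yields $\int H\ge(\int f\int g)^{1/2}$, which is the claim. ∎

### B. Proof of Propositions 3 and 5

Put $l=\log(1/\varepsilon)$ and $x=\varepsilon n/(1000\,l)$. If $x<1$, then for large enough $C$ and small enough $c$ both asserted bounds on $\tau_n$ exceed one. We may therefore assume $x\ge1$.

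Choose $k=\lceil x\rceil$ and $t=\varepsilon n/3$. Then $k\le2x\le n$ and $a\le2000\,el/\varepsilon\le\varepsilon^{-15}$. It follows that

$$
a^{4k}2^{-t}\le\exp\left(0.12\,\varepsilon n-\tfrac{\log2}{3}\,\varepsilon n\right)\le e^{-\varepsilon n/10}\le e^{-\varepsilon^2n/5}. \tag{6}
$$

The number $h$ is deterministic and will be chosen later. We apply the definitions of Subsection A to the random vectors $z_1,\dots,z_{2n}$, of which the first $n$ are the training set.

*Three exceptional sets.* When $Z_n>0$, let

$$
\begin{aligned}
b_1&=\nu_n\{w\text{ is not regular}\},\\
b_2&=\nu_n\{w\text{ is exposed for }\{1,\dots,n\}\},\\
b_3&=\nu_n\{\,|\,|M(w)|/n-\operatorname{err}(w)\,|>\varepsilon/3\,\}.
\end{aligned}
$$

Set all three to zero when $Z_n=0$.

By exchangeability, the terms in Lemma 13 with $|I|=n$ all have expectation $\mathbf Eb_2$. There are $\binom{2n}{n}\ge4^n/(2n+1)$ of them. Hence (6) gives $\mathbf Eb_2\le(2n+1)e^{-\varepsilon^2n/5}$.

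Given the training set and $w\in K_n$, the number $|M(w)|$ is binomial with parameters $n$ and $\operatorname{err}(w)$. Hoeffding's inequality gives $\mathbf Eb_3\le2e^{-2\varepsilon^2n/9}$. Thus

$$
\mathbf E(b_2+b_3)\le5n\,e^{-\varepsilon^2n/5}. \tag{7}
$$

*Comparison of nearby interpolators.* Call $w\in K_n$ good if it lies in none of the three exceptional sets. Suppose that $w$ and $w'$ are good and $\|w-w'\|\le R$. Both are regular and neither is exposed. So $M(w')\setminus M(w)$ and $M(w)\setminus M(w')$ each have fewer than $\varepsilon n/3$ elements. Since neither point lies in the third set, we get $|\operatorname{err}(w)-\operatorname{err}(w')|\le\varepsilon$.

Lemma 14 therefore applies to the good points with $\operatorname{err}>\theta_n+\varepsilon$ and the good points with $\operatorname{err}\le\theta_n$. Let $b=b_1+b_2+b_3$. If $b\le1/4$, the second set has measure at least $1/4$, and so

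$$
\nu_n\{\operatorname{err}>\theta_n+\varepsilon\}\le b+4e^{-R^2/4}.
$$

The lower tail is treated in the same way. We conclude that

$$
\tau_n(\varepsilon)\le4(b_1+b_2+b_3)+8e^{-R^2/4}. \tag{8}
$$

This inequality holds trivially if $b>1/4$ or $Z_n=0$.

*Proof of Proposition 3.* Choose $h=a^{-1}e^{-2Fn/k}$. On the event $L_n\le Fn$, Lemma 11 gives $b_1\le e^{-Fn}\le e^{-n}$. Since $n/k\le1000\,l/\varepsilon$, we have $h\ge\varepsilon^{15+2000F/\varepsilon}$. Consequently

$$
\frac{R^2}4=\frac{h^2k}{16}\ge n\,\varepsilon^{46+4000F/\varepsilon}\ge n\,\varepsilon^{4100F/\varepsilon}.
$$

By (7) and Markov's inequality, $b_2+b_3\le e^{-\varepsilon^2n/10}$ outside an event of probability at most $5ne^{-\varepsilon^2n/10}$. Substituting these bounds into (8) proves the proposition with $C=4100$.

*Proof of Proposition 5.* Choose $h=\sqrt\lambda/(ea)$. On the event $\lambda_{\min}\ge\lambda$, Lemma 11 gives $b_1\le e^{-k}$. Also $R^2/4=\lambda k^3/(64e^4n^2)$. From (7) and (8),

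$$
\mathbf E\,\tau_n(\varepsilon)\le\mathbf P(\lambda_{\min}<\lambda)+4e^{-k}+20ne^{-\varepsilon^2n/5}+8\exp\left(-\frac{\lambda k^3}{64e^4n^2}\right).
$$

Since $k\ge x$, each of the three exponentials is at most $\exp(-c\lambda n\varepsilon^3/l^3)$ for a small absolute constant $c$. This completes the proof.

### C. Proof of Proposition 4

Apply Proposition 3 with

$$
F=\frac{\delta\varepsilon\log n}{2C\log(1/\varepsilon)},
$$

which is at least one for large $n$. Then $n\varepsilon^{CF/\varepsilon}=n^{1-\delta/2}$. The exceptional probabilities are summable, and Assumption 1 gives $L_n\le Fn$ for all large $n$, almost surely. The Borel–Cantelli lemma proves the first claim. The second follows in the same way with the constant $\max\{F,1\}$.

### D. Proof of Proposition 6

We use the Harris–FKG inequality for Poisson processes [16, Theorem 20.4]. It states that if two events are both preserved by the removal of points, then the probability of their intersection is at least the product of their probabilities.

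Fix $\varepsilon\in(0,1/2]$, and choose $F\ge1$ with $\Lambda_n\le Fn$ for all large $n$. Set

$$
\kappa=\varepsilon^{4CF/\varepsilon},\qquad\delta=\kappa/8,\qquad q=q_n(\delta).
$$

Take $n$ large enough that $m\ge n/2$ and $q\le1/4$. Let $X$ be a Poisson variable with mean $n$, independent of the examples. Then $z_1,\dots,z_X$ is a Poisson process with intensity $n\mathcal D$. We have $\mathbf P(X\le n)\ge1/2$ and $\mathbf P(X<m)\le e^{-n^{1/3}/2}$.

For a half-line $U$, define the event

$$
A_U=\left\{\mu\left(K_X\cap\{\operatorname{err}\in U\}\right)\ge\tfrac12e^{-\Lambda_n-\delta n}\right\}.
$$

This event is preserved by the removal of points. It occurs whenever $X\le n$, $L_n\le\Lambda_n+\delta n$ and $\theta_n\in U$. Hence

$$
\mathbf P(A_U)\ge\tfrac12\left[\mathbf P(\theta_n\in U)-q\right]. \tag{9}
$$

Take $U=(-\infty,\bar\theta_n]$ and $U'=(\bar\theta_n+2\varepsilon,\infty)$. Suppose that $A_U$ and $A_{U'}$ both occur, that $X\ge m$, and that $L_m\ge\Lambda_n-\delta n$. Then

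$$
e^{-4FX}\le e^{-\Lambda_n-\delta n}\le Z_X\le e^{-\Lambda_n+\delta n}.
$$

So $\{\operatorname{err}\in U\}$ and $\{\operatorname{err}\in U'\}$ both have $\nu_X$-measure at least $e^{-2\delta n}/2$. One of the two half-lines is disjoint from $[\theta_X-\varepsilon,\theta_X+\varepsilon]$. Therefore, for large $n$,

$$
\tau_X(\varepsilon)\ge\tfrac12e^{-2\delta n}>16e^{-4\delta n}\ge16e^{-\kappa X}.
$$

Proposition 3, applied conditionally on $X$ with $4F$ in place of $F$, shows that this situation has probability exponentially small in $n$. Thus, for large $n$,

$$
\mathbf P(A_U\cap A_{U'})\le q+2e^{-n^{1/3}/2}.
$$

By (9), $\mathbf P(A_U)\ge1/8$. The Harris–FKG inequality, together with (9) for $U'$, now gives

$$
\mathbf P(\theta_n>\bar\theta_n+2\varepsilon)\le17q+32e^{-n^{1/3}/2}.
$$

The same bound holds for $\mathbf P(\theta_n<\bar\theta_n-2\varepsilon)$. These bounds are summable and $\varepsilon$ is arbitrary, so $\theta_n-\bar\theta_n\to0$ almost surely. The second part of Proposition 4 completes the proof.

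### E. Proof of Proposition 7

For (a), let

$$
Q=\{w:|\langle w,z_i\rangle|<\gamma\sqrt n\,\|z_i\|\text{ for all }i\le n\}.
$$

Then $\sqrt n\,u+Q\subseteq K_n$. Since $Q$ is symmetric,

$$
\mu(\sqrt n\,u+Q)=e^{-n/2}\int_Q\cosh\left(\sqrt n\,\langle u,w\rangle\right)d\mu(w)\ge e^{-n/2}\mu(Q).
$$

By Šidák's inequality [17], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has measure at least $\min\{1,\gamma\sqrt n\}/2$. This proves (a).

For (b), let $G$ be the Gram matrix. Then $Z_n$ is the probability that a centered Gaussian vector with covariance $G$ lies in the positive orthant. Since $g^{\mathrm T}G^{-1}g\le\|g\|^2/\lambda_n$,

$$
Z_n\ge\frac1{\sqrt{(2\pi)^n\det G}}\int_{(0,\infty)^n}e^{-\|g\|^2/(2\lambda_n)}\,dg=2^{-n}\prod_{j=1}^n\sqrt{\lambda_n/\lambda_j}.
$$

### F. Proof of Proposition 8

Let $\ell_j=L_j-L_{j-1}$, with $L_0=0$. We first show that Assumption 2 holds, with $\Lambda_n=\mathbf EL_n$, if

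$$
\mathbf E\,\ell_j^4\le B_1\quad\text{for all }j\le n\text{ and all large }n. \tag{10}
$$

Under (10), $\Lambda_n\le B_1^{1/4}n$. Let $L^{(i)}$ be the value of $L_n$ after $z_i$ is removed. It does not depend on $z_i$, and $L_n-L^{(i)}$ has the law of $\ell_n$. The $i$th Doob martingale difference of $L_n$ is

$$
d_i=\mathbf E[L_n-L^{(i)}\mid z_1,\dots,z_i]-\mathbf E[L_n-L^{(i)}\mid z_1,\dots,z_{i-1}],
$$

so $\mathbf Ed_i^4\le16\,\mathbf E\ell_n^4$. Burkholder's inequality [18] states that $\mathbf E(\sum d_i)^4\le C_1\mathbf E(\sum d_i^2)^2$ for an absolute constant $C_1$. Combining it with Jensen's inequality, we obtain

$$
\mathbf E|L_n-\Lambda_n|^4\le16C_1n^2\,\mathbf E\ell_n^4,\qquad
\mathbf E|L_n-L_m|^4\le(n-m)^3\sum_{j=m+1}^n\mathbf E\ell_j^4. \tag{11}
$$

Markov's inequality gives $q_n(\delta)=O(n^{-4/3})$, which is summable.

*Case (a).* First average over the teacher. Given the first $j$ inputs and the first $j-1$ labels, $Z_j/Z_{j-1}$ is the conditional probability of the observed $j$th label. Hence

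$$
\mathbf E\,\ell_j^4\le2\max_{0<p\le1}p\log^4(1/p)<10 .
$$

Similarly, given the inputs, $Z_n$ is the probability of the observed label vector. There are $2^n$ label vectors, so $\mathbf P(L_n>n)\le(2/e)^n$.

Now apply (11) conditionally on $w^*$, with $\Lambda_n=\mathbf E[L_n\mid w^*]$. The conditional probabilities $q_n(\delta)$ have mean $O(n^{-4/3})$. For almost every sequence of teachers, they are therefore summable for all $\delta\in\{1,1/2,1/3,\dots\}$, and hence for all $\delta>0$. In addition,

$$
\mathbf P(\Lambda_n>2n)\le\mathbf P(L_n>n)+\mathbf P(|L_n-\Lambda_n|>n)=O(n^{-2}).
$$

So $\Lambda_n=O(n)$ almost surely, which proves (a).

*Case (b).* We verify (10). Below, $B_2$ denotes constants that depend only on $\alpha$ and $B$.

Condition on $z_1,\dots,z_{j-1}$, and let $V$ be their span. These vectors are almost surely linearly independent, so $Z_{j-1}>0$. Let $w_V$ be the projection of $w$ onto $V$, and let $r=\operatorname{dist}(z_j,V)$. Under $\nu_{j-1}$, the component of $w$ orthogonal to $V$ is standard Gaussian and independent of $w_V$. Thus

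$$
\frac{Z_j}{Z_{j-1}}=\int\Phi\left(\frac{\langle w_V,z_j\rangle}{r}\right)d\nu_{j-1}(w).
$$

Jensen's inequality and the bound $-\log\Phi(s)\le B_2(1+s^2)$ give

$$
\ell_j^4\le B_2\left(1+\int\frac{\langle w_V,z_j\rangle^8}{r^8}\,d\nu_{j-1}(w)\right).
$$

The right side does not depend on the label of the $j$th example.

Within each mixture component, the feature vector is $B^{-1/2}$ times a standard Gaussian vector, plus an independent vector. Hence $Br^2$ stochastically dominates a chi-squared variable with $N-n\ge(1-\alpha)N$ degrees of freedom. For large $n$ and fixed $w_V$, averaging over $z_j$ gives

$$
\mathbf E\,r^{-16}\le B_2N^{-8},\qquad\mathbf E\langle w_V,z_j\rangle^{16}\le B_2\|w_V\|^{16}.
$$

Finally, $K_{j-1}$ is a cone, so $\|w\|$ has the same law under $\nu_{j-1}$ as under $\mu$. In particular, $\int\|w_V\|^8\,d\nu_{j-1}\le B_2N^4$. The Cauchy–Schwarz inequality now yields (10), which completes the proof.

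## References

[1] R. Theisen, J. M. Klusowski, and M. W. Mahoney, "Good classifiers are abundant in the interpolating regime," in *Proc. AISTATS*, 2021, arXiv:2006.12625.

[2] A. Y. Chen and A. El Alaoui, "How abundant are good interpolators?" arXiv:2606.06469, 2026.

[3] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.

[4] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[5] M. Shcherbina and B. Tirozzi, "Rigorous solution of the Gardner problem," *Comm. Math. Phys.*, vol. 234, 2003.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[7] J. Barbier, D. Panchenko, and M. Sáenz, "Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures," *Information and Inference*, vol. 11, 2022.

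[8] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.

[9] D. A. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, 1999.

[10] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[11] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[12] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Machine Learning Research*, vol. 2, 2002.

[13] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[14] A. Y. Aravkin, B. M. Bell, J. V. Burke, and G. Pillonetto, "The connection between Bayesian estimation of a Gaussian random field and RKHS," arXiv:1301.5288, 2013.

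[15] R. M. Dudley, *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.
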